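# Polynomial and Doubly Logarithmic Complexity for Monotone Complementarity Problems with Nonsmooth Semialgebraic Data under an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We study complementarity problems whose data are compositions of Lipschitz semialgebraic functions with degrees summing to $D$. A safeguarded Newton method that linearizes at randomly perturbed points is proposed. Suppose that the problem is monotone and that its natural residual satisfies an error bound with constant $\beta$ on the initial sublevel set. With high probability, the number of evaluations and real arithmetic operations needed to reduce the residual by a factor $\varepsilon$ is linear in $\ln\ln(1/\varepsilon)$. It is polynomial in the dimension, in $D$, and in the logarithms of $\beta$ and of the Lipschitz constants. Solutions may be nonisolated and generalized Jacobians may be singular. The unperturbed nonsmooth Newton method can need exponentially many steps on well-conditioned problems of the same class.

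**Keywords** nonlinear complementarity problem, nonsmooth analysis, semialgebraic function, Newton methods, complexity

**2020 Mathematics Subject Classification** 90C33, 49M15, 90C60, 14P10

## 0 Introduction

Given $F:\Re^n\to\Re^n$, the nonlinear complementarity problem asks for a point $x$ with

$$x\geqslant0,\quad F(x)\geqslant0,\quad x^{\mathrm T}F(x)=0. \tag{0.1}$$

It is the case $Z(x)=x$ of the system

$$G(x):=\min\{Z(x),F(x)\}=0, \tag{0.2}$$

where the minimum is componentwise. For smooth $Z$ and nonsmooth $F$, Gao [1] gave a Newton method for (0.2) that uses only derivatives of the individual components. It converges locally superlinearly if $F$ is semismooth and certain matrices are nonsingular. Like the general theory [2-3], this result does not say when fast convergence begins. A kink of $F$ can lie arbitrarily close to the solution without passing through it, so the neighborhood in the theorem can be arbitrarily small. We ask whether the total work still has the $\ln\ln(1/\varepsilon)$ behavior of Newton's method, with a factor polynomial in the size of the problem.

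The closest earlier results are as follows. Bolte, Daniilidis and Lewis [4] proved that Newton's method has local order greater than one for regular semialgebraic equations, with an unspecified neighborhood. Charisopoulos and Davis [5] replaced nonsingularity by an error bound. Their estimate is doubly logarithmic in $1/\varepsilon$, but it requires a uniform form of semismoothness along the solution set and depends on the constant, exponent and radius of that property. Recent work combines global linear rates with asymptotic superlinear rates [6], or gives semilocal tests that require a small initial residual [7]. Explicit total bounds come from other methods. The ellipsoid method [8] is polynomial in $n$ but linear in $\ln(1/\varepsilon)$. Algorithms of real algebraic geometry [9] are linear in $\ln\ln(1/\varepsilon)$ but exponential in $n$.

We obtain both features together for data built from Lipschitz semialgebraic operations whose degrees sum to $D$.

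- Around every point, such a map is nearly positively homogeneous, except near at most $D$ scales (Lemma 2.2). The map itself may have exponentially many pieces and exponential degree.
- Under an error bound, a randomized Newton method needs $O(nD^2\ln\ln(1/\varepsilon))$ Jacobians and $O(D^2)$ calls of a safeguard procedure, with high probability (Theorem 3.1).
- For monotone problems (0.1) with an error bound, the safeguard also has polynomial cost. This gives the total bound stated in the abstract (Theorem 3.2). To our knowledge, no such bound for this class of data has been published, even under strong monotonicity.
- No such bound holds for the method of [1] (Theorem 4.1), and every method needs $\Omega(D)$ evaluations in the worst case (Theorem 4.2).

Several ingredients are borrowed. Lemma 2.1 uses the classical Newton polygon. Counting exceptional scales has precedents in linear programming [10] and geometric analysis [11]. Differentiating at a random nearby point is the idea of gradient sampling [12]. Accumulating linearizations comes from [5], and we analyze it by a determinant argument from linear bandits [13]. The safeguard uses the separating hyperplane of [14] in the ellipsoid method; a similar combination appears in [15].

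Norms of vectors are Euclidean, $B(x,r)$ is the closed ball, and $JG$ is the Jacobian. The components of $F$ and $Z$ are $f_i$ and $z_i$. Constants in $O(\cdot)$ are absolute. Costs are counted in the real number model, with square roots and exact sampling from a ball.

## 1 Preliminaries

A *gate of degree at most $d$* is a globally Lipschitz semialgebraic function $g:\Re^k\to\Re$ that satisfies $P(z,g(z))\equiv0$ for some nonzero polynomial $P$ of degree at most $d$. Every globally Lipschitz semialgebraic function is a gate of some degree. For example:

- Affine functions have degree 1.
- The Euclidean norm, the Fischer–Burmeister function, and the maximum or minimum of two variables have degree 2.
- An ordered eigenvalue of a symmetric $k\times k$ matrix has degree at most $k$.
- A Lipschitz selection of polynomials $p_1,\dots,p_k$ has degree at most $\sum_i\max\{1,\deg p_i\}$, by taking $P=\prod_i(y-p_i(z))$.
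- Products and quotients become gates of bounded degree after their arguments are clipped to compact intervals on which the operation is defined.

A *program* is a sequence of assignments

$$w_j=g_j(x,w_1,\dots,w_{j-1}),\qquad j=1,\dots,s,$$

where $g_j$ is a $\Lambda$-Lipschitz gate of degree at most $d_j$, and $\Lambda\geqslant1$. It *computes* $G:\Re^n\to\Re^m$ if the components of $G(x)$ are $m$ distinct variables $w_j$. Put

$$D=\sum_jd_j,\qquad d=\max_jd_j,\qquad L=(1+\Lambda)^s,\qquad M=(2n+2D+2)^D.$$

Then $m\leqslant s\leqslant D$, and $G$ is $L$-Lipschitz. For instance, a ReLU network with $k$ neurons has $D=O(k)$. Only the logarithms of $L$ and $M$ enter our bounds. The algorithm needs upper bounds for these parameters, but it never inspects the program.

The method of [1] for (0.2) is

$$x_{k+1}=x_k-\xi_k^{-1}G(x_k),\qquad \xi_k\in V(x_k). \tag{1.1}$$

Here row $i$ of a matrix in $V(x)$ is $\nabla z_i(x)$ if $z_i(x)\leqslant f_i(x)$, and is an element of the B-differential $\partial_Bf_i(x)$ otherwise. For semialgebraic data there is a closed null set outside which $Z$ and $F$ are $C^1$ and the signs of $z_i-f_i$ are locally constant [16]. Hence $V(y)=\{JG(y)\}$ for almost every $y$. The Jacobians used below are therefore almost surely the matrices that (1.1) uses.

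We need three classical facts, due to Chebyshev, Banach and Bézout respectively.

**Lemma 1.1** (a) If $p$ is a univariate polynomial of degree at most $d$ and $0<\theta\leqslant1$, then $\max_{[0,1]}|p|\leqslant(4/\theta)^d\max_{[0,\theta]}|p|$.

(b) If $\psi$ is a real Lipschitz function on a compact interval, then $\int|\psi'(t)|\,dt=\int\#\psi^{-1}(c)\,dc$.

(c) For a square polynomial system, the number of solutions with nonsingular Jacobian is at most the product of the degrees.

## 2 Exceptional scales of a program

In this section $G$ is computed by a program. Its deviation from positive homogeneity at a point $x$ and a scale $R>0$ is

$$\eta(x,R)=\frac1R\sup\Big\{\|G(x+th)-G(x)-t(G(x+h)-G(x))\| : \|h\|\leqslant R,\ \tfrac12\leqslant t\leqslant1\Big\}.$$

This quantity is continuous in $x$. We first treat a single gate. Distance to the empty set is understood to be infinite.

**Lemma 2.1** Let $g:\Re^k\to\Re$ be a $\Lambda$-Lipschitz gate of degree at most $d$, and let $z\in\Re^k$. There is a set $S\subset\Re$ with at most $d$ elements such that

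$$|g(z+th)-g(z)-t(g(z+h)-g(z))|\leqslant126\,d\Lambda R\,e^{-\operatorname{dist}(\ln R,S)/(2d)}$$

whenever $R>0$, $\|h\|\leqslant R$ and $1/2\leqslant t\leqslant1$.

**Proof** Expand into homogeneous parts:

$$P(z+u,g(z)+\Lambda y)=\sum_{i=0}^dP_i(u,y),\qquad P_i(u,y)=\sum_{l=0}^iQ_{il}(u)y^l.$$

Let $a_i=\max_l\max_{\|u\|\leqslant1}|Q_{il}(u)|$. These numbers are not all zero. Let $S$ be the set of breakpoints of the convex piecewise affine function $\lambda\mapsto\max_{a_i>0}(\ln a_i+i\lambda)$. It has at most $d$ elements.

Fix $R$ and a finite $\Delta$ with $0\leqslant\Delta\leqslant\operatorname{dist}(\ln R,S)$. A single index $i$ attains the maximum throughout $[\ln R-\Delta,\ln R+\Delta]$. Comparing at the two endpoints gives

$$a_{i'}R^{i'}\leqslant e^{-\Delta}a_iR^i\qquad(i'\ne i). \tag{2.1}$$

Put $\theta=e^{-\Delta/(2d)}$ and $\varphi(u)=(g(z+Ru)-g(z))/(\Lambda R)$. The function $\varphi$ is 1-Lipschitz and vanishes at 0.

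Fix $u\in B(0,1)$. Choose $l$ and $u_0\in B(0,1)$ with $|Q_{il}(u_0)|=a_i$. Lemma 1.1(a), applied on the segment from $u$ to $u_0$, gives $v\in B(0,1)$ with

$$\|v-u\|\leqslant2\theta,\qquad |Q_{il}(v)|\geqslant(\theta/4)^da_i.$$

Thus the largest absolute value $A$ of a coefficient of $p(y)=P_i(v,y)$ is at least $(\theta/4)^da_i$.

For $1/2\leqslant t\leqslant1$, let $\psi(t)=\varphi(tv)/t\in[-1,1]$. The equation of the gate reads $\sum_{i'}(Rt)^{i'}P_{i'}(v,\psi(t))=0$. By (2.1),

$$|p(\psi(t))|\leqslant d(d+1)2^de^{-\Delta}a_i\leqslant5^d\theta^{2d}a_i\leqslant(20\theta)^dA. \tag{2.2}$$

Factor $p(y)=c\prod_\nu(y-y_\nu)$ over the complex numbers. Then $A\leqslant|c|\prod_\nu(1+|y_\nu|)$. Suppose that $|y|\leqslant1$ and that $y$ has distance at least $\zeta\in(0,1]$ from every root. Then

$$\frac{|y-y_\nu|}{1+|y_\nu|}\geqslant\frac{|y-y_\nu|}{2+|y-y_\nu|}\geqslant\frac\zeta3,$$

so $|p(y)|\geqslant(\zeta/3)^dA$.

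If $61\theta\leqslant1$, it follows from (2.2) that every value of $\psi$ lies within $61\theta$ of a root. The range of $\psi$ is an interval, and there are at most $d$ roots. Hence $|\psi(t)-\psi(1)|\leqslant122d\theta$. This inequality is trivial if $61\theta>1$. Returning from $v$ to $u$, we obtain

$$|\varphi(tu)-t\varphi(u)|\leqslant122d\theta+4\theta\leqslant126d\theta .$$

Letting $\Delta$ tend to $\operatorname{dist}(\ln R,S)$ gives the claim. ∎

Degrees can multiply under composition, but the numbers of exceptional scales only add.

**Lemma 2.2** For every $x\in\Re^n$ there is a set $S(x)\subset\Re$ with at most $D$ elements such that

$$\eta(x,R)\leqslant126\,dL^2e^{-\operatorname{dist}(\ln R,S(x))/(2d)}\qquad\text{for all }R>0.$$

**Proof** The map $W_j(x)=(x,w_1,\dots,w_j)$ is $(1+\Lambda)^j$-Lipschitz. Let $S_j$ be the set given by Lemma 2.1 for $g_j$ at $W_{j-1}(x)$. Put $S(x)=\bigcup_j(S_j-\ln L)$ and $\theta=e^{-\operatorname{dist}(\ln R,S(x))/(2d)}$.

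Fix $\|h\|\leqslant R$ and $t\in[1/2,1]$. Write

$$U_j(h)=W_j(x+h)-W_j(x),\qquad e_j=\|U_j(th)-tU_j(h)\|.$$

Then $e_0=0$ and $\|U_{j-1}(h)\|\leqslant LR$. Replacing $U_{j-1}(th)$ by $tU_{j-1}(h)$ in the argument of $g_j$ changes its value by at most $\Lambda e_{j-1}$. Lemma 2.1 with radius $LR$ therefore gives

$$e_j\leqslant(1+\Lambda)e_{j-1}+126\,d\Lambda LR\theta .$$

Summing the geometric series yields $e_s\leqslant126\,dL^2R\theta$. ∎

To pass from values to derivatives, we bound the number of oscillations along a ray. An exponential bound is enough.

**Lemma 2.3** Fix $x,h\in\Re^n$ and a component $G_i$. For almost every $c\in\Re$, the equation $G_i(x+th)-G_i(x)=ct$ has at most $M$ solutions $t>0$.

**Proof** Let $g$ be a gate with polynomial $P(z,y)$. We claim that for each $z$, some partial derivative $\tilde P$ of $P$, possibly of order zero, satisfies

$$\tilde P(z,g(z))=0,\qquad \partial_y\tilde P(z,g(z))\ne0. \tag{2.3}$$

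Let $k$ be the least order of a multi-index $\alpha$ for which $\partial_z^\alpha P(z,\cdot)$ is a nonzero polynomial. Divide the identity $P(z+\tau v,g(z+\tau v))=0$ by $\tau^k$ and let $\tau\to0$. This gives

$$\sum_{|\alpha|=k}\frac{v^\alpha}{\alpha!}\,\partial_z^\alpha P(z,g(z))=0\qquad\text{for all }v.$$

Hence $g(z)$ is a root of a nonzero polynomial $\partial_z^\alpha P(z,\cdot)$. It is a simple root of that polynomial or of one of its derivatives, which proves (2.3).

Now choose one nonzero partial derivative $\tilde P_j$ for each gate. There are at most $\prod_j(n+s+1)^{d_j}$ such choices. For each choice, consider the points $(t,w)$ with $t>0$ at which

$$\tilde P_j(x+th,w_1,\dots,w_j)=0,\qquad\partial_{w_j}\tilde P_j\ne0,\qquad j=1,\dots,s.$$

The system is triangular, so these points form a smooth curve. By (2.3), the curves together contain every $(t,w)$ produced by the program on the ray.

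By Sard's theorem, almost every $c$ is a regular value of $(w_*-G_i(x))/t$ on all the curves, where $w_*$ is the variable representing $G_i$. For such $c$, adjoining the equation $w_*-G_i(x)=ct$ gives a square system whose solutions on the curve have nonsingular Jacobian. By Lemma 1.1(c), each curve contributes at most $\prod_jd_j\leqslant2^D$ solutions. The total is at most $M$. ∎

**Lemma 2.4** Let $y$ be uniformly distributed in a ball of radius $\rho>0$ contained in $B(x,R/2)$. Then

$$\mathbb E\,\|G(y)+JG(y)(x-y)-G(x)\|\leqslant16\,nmM\,\eta(x,R)\,R^2/\rho .$$

**Proof** Fix a component $i$, and set

$$E(h)=|G_i(x+h)-\nabla G_i(x+h)^{\mathrm T}h-G_i(x)|,\qquad \psi_h(t)=\frac{G_i(x+th)-G_i(x)}t.$$

For almost all $(t,h)$ we have $E(th)=t^2|\psi_h'(t)|$. If $\|h\|\leqslant R$, the range of $\psi_h$ on $[1/2,1]$ has length at most $4R\eta(x,R)$. Lemmas 1.1(b) and 2.3 give

$$\int_{1/2}^1E(th)\,dt\leqslant4MR\,\eta(x,R)\qquad\text{for almost every }h\in B(0,R). \tag{2.4}$$

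Let $B$ be the ball in which $y-x$ is uniform. Let $B'$ be the concentric ball of radius $\rho(1+1/(2n))$. Then $B'\subset B(0,R)$ and $\operatorname{vol}B'\leqslant2\operatorname{vol}B$.

The interval $I=[(1+\rho/(nR))^{-1},1]$ lies in $[1/2,1]$ and has length at least $\rho/(2nR)$. For $t\in I$ and $v\in B$ we have $\|v/t-v\|\leqslant\rho/(2n)$, so $t^{-1}B\subset B'$. Therefore

$$\int_BE(v)\,dv\leqslant\int_{B'}E(th)\,dh\qquad(t\in I).$$

Averaging over $t\in I$ and using (2.4), we get $\mathbb E\,E(y-x)\leqslant16nM\eta(x,R)R^2/\rho$. It remains to sum over the $m$ components. ∎

## 3 A Newton method and its complexity analysis

Let $G$ be computed by a program, and let $X=G^{-1}(0)$ be nonempty. Fix $x_0$ with $r_0=\|G(x_0)\|>0$. We assume the error bound

$$\operatorname{dist}(x,X)\leqslant\beta\|G(x)\|\qquad\text{whenever }\|G(x)\|\leqslant r_0, \tag{3.1}$$

where $\beta\geqslant1$. Fix $0<\varepsilon\leqslant1/16$ and $0<\delta<1$.

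Put $N=6n$. In the *regular case*, where $m=n$ and $\|JG(y)^{-1}\|\leqslant\beta$ for almost every $y$, one may put $N=1$ instead. Define $b=8N$ and

$$\frac1{\mu_0}=\max\Big\{b^2\beta L,\ 16NnmM,\ 126\,dL^2,\ \frac{2+2\ln(1/\varepsilon)}\delta\Big\},\qquad\mu_{j+1}=\mu_j^2. \tag{3.2}$$

Then $\ln(1/\mu_0)=O(\ell)$, where

$$\ell=D\ln\big((n+D)(1+\Lambda)\big)+\ln(\beta/\delta)+\ln\ln(1/\varepsilon). \tag{3.3}$$

A *safeguard* is a procedure that, given $x$ and $r$ with $\|G(x)\|\leqslant r\leqslant r_0$, returns $x'$ with

$$\|x'-x\|\leqslant2\beta r,\qquad\|G(x')\|\leqslant\mu_0r. \tag{3.4}$$

Such a point exists by (3.1). Lemma 3.2 will find one efficiently for monotone problems.

**Trial $(x,r,j)$.** Put $\mu=\mu_j$, $\sigma=b^{j+1}\beta r$, $\omega=\mu^2r$ and $u_0=x$. For $l=0,\dots,N$:

1. If $\|u_l-x\|>2N\sigma$, report failure.
2. If $\|G(u_l)\|\leqslant\mu r$, report success and return $u_l$. Otherwise, if $l=N$, report failure.
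3. Draw $y_l$ uniformly from $B(u_l,\omega/L)$. Put $T_l(u)=G(y_l)+JG(y_l)(u-y_l)$, and let $u_{l+1}$ minimize
$$\Phi_{l+1}(u)=\sigma^{-2}\|u-x\|^2+\omega^{-2}\sum_{i=0}^l\|T_i(u)\|^2.$$

Step 3 solves one positive definite linear system. For $N=1$, the trial is a regularized step of (1.1), taken from a random point near $x$.

**Algorithm 3.1** Start with $(x,r,j)=(x_0,r_0,0)$. While $r>\varepsilon r_0$, run Trial $(x,r,j)$ and update as follows.

- If it returns $u$, replace $(x,r,j)$ by $(u,\mu_jr,j+1)$.
- If it fails and $j\geqslant1$, replace $j$ by $j-1$.
- If it fails and $j=0$, call the safeguard and replace $(x,r)$ by $(x',\mu_0r)$.

We call $j$ the *level*. A trial is *favorable* if some $x^*\in X$ satisfies

$$\|x^*-x\|\leqslant\sigma,\qquad\eta(x^*,b\sigma)\leqslant\mu^8.$$

For fixed $r$ and $j$, this is a closed condition on $x$. In particular, it is decided before the trial draws its samples.

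**Lemma 3.1** Conditionally on the past, a favorable trial fails with probability at most $\mu_0$.

**Proof** Fix $x^*$ as in the definition. Since $j+2\leqslant2^{j+1}$, (3.2) gives

$$b^{j+2}\beta L\leqslant\mu^{-1},\qquad\text{that is,}\qquad Lb\sigma\leqslant\mu^{-3}\omega. \tag{3.5}$$

By Step 1, every sampling ball lies in $B(x^*,(2N+2)\sigma)\subset B(x^*,b\sigma/2)$. Apply Lemma 2.4 at $x^*$ with $R=b\sigma$ and $\rho=\omega/L$. By Markov's inequality, the conditional probability of $\|T_l(x^*)\|>\omega$ is at most

$$16\,nmM\mu^8L(b\sigma/\omega)^2\leqslant16\,nmM\mu^2\leqslant\mu/N.$$

So, with probability at least $1-\mu$, all linearizations formed in the trial satisfy $\|T_l(x^*)\|\leqslant\omega$. We show that the trial succeeds on this event.

Put $J_i=JG(y_i)$, $\Phi_0(u)=\sigma^{-2}\|u-x\|^2$, $v_l=u_l-x^*$, and

$$A_l=\sigma^{-2}I+\omega^{-2}\sum_{i<l}J_i^{\mathrm T}J_i.$$

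Since $u_l$ minimizes the quadratic $\Phi_l$,

$$\Phi_l(u_l)+v_l^{\mathrm T}A_lv_l=\Phi_l(x^*)\leqslant l+1. \tag{3.6}$$

Thus $\|u_l-x\|\leqslant\sqrt{N+1}\,\sigma\leqslant2N\sigma$, and Step 1 never reports failure.

In the regular case with $N=1$, (3.6) gives $\|J_0v_1\|\leqslant\sqrt2\,\omega$. Hence $\|G(u_1)\|\leqslant\sqrt2L\beta\omega\leqslant\mu r$, and the trial succeeds.

Now let $N=6n$, and suppose that the trial fails. Then $\|G(u_l)\|>\omega/\mu$ for every $l<N$. Since $\|T_l(u_l)-G(u_l)\|\leqslant2\omega$,

$$\|J_lv_l\|=\|T_l(u_l)-T_l(x^*)\|\geqslant\omega/\mu-3\omega\geqslant\omega/(2\mu).$$

Together with (3.6), this yields

$$\frac{\det A_{l+1}}{\det A_l}=\det\big(I+\omega^{-2}A_l^{-1/2}J_l^{\mathrm T}J_lA_l^{-1/2}\big)\geqslant\frac{\|J_lv_l\|^2}{\omega^2\,v_l^{\mathrm T}A_lv_l}\geqslant\frac1{4N\mu^2}\geqslant\frac1\mu.$$

Therefore $\det(\sigma^2A_N)\geqslant\mu^{-6n}$. On the other hand, (3.5) gives

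$$\|\sigma^2A_N\|\leqslant1+NL^2\sigma^2/\omega^2\leqslant1+N\mu^{-6}/b^2<\mu^{-6}.$$

These two bounds contradict each other. ∎

**Theorem 3.1** Suppose that $G$ is computed by a program and satisfies (3.1). With any safeguard, Algorithm 3.1 stops at a point $x$ with $\|G(x)\|\leqslant\varepsilon r_0$ and $\operatorname{dist}(x,X)\leqslant\varepsilon\beta r_0$. With probability at least $1-\delta$, it makes at most

$$2(D+1)(78d+1)\big(1+\log_2(1+\ln(1/\varepsilon))\big)$$

trials and at most $D(38d+1)$ safeguard calls. Each trial uses at most $6n$ Jacobians and linear systems, or one of each in the regular case with $N=1$.

**Proof** The inequality $\|G(x)\|\leqslant r$ holds throughout. Call a successful trial or a safeguard call a *move*. Put $p_j=\ln(1/\mu_j)=2^jp_0$, and note that $p_0\geqslant1$. A move at level $j$ lowers $\ln r$ by exactly $p_j$.

Failures at positive levels are no more numerous than successes. Hence there are at most twice as many trials as moves, and the algorithm stops after at most $2+2\ln(1/\varepsilon)$ trials. By Lemma 3.1 and (3.2), with probability at least $1-\delta$ no favorable trial fails.

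Fix such a run. Let $\bar x\in X$ be nearest to its final point, and put $S=S(\bar x)$. The rest of the proof is deterministic, so the dependence of $\bar x$ on the samples causes no difficulty.

*Location of failures.* Consider a failed trial $(x,r,j)$, with $\sigma=b^{j+1}\beta r$. The next move is a success at a level below $j$ or a safeguard call. In either case its length is at most $\sigma/4$.

After $i\geqslant1$ moves following this failure, the level is at most $j+i-1$ and the residual bound is at most $\mu_0^ir$. The next move then has length at most $(b\mu_0)^i\sigma/4\leqslant2^{-i}\sigma/4$. The final point is within $\beta r\leqslant\sigma/2$ of $\bar x$. Summing gives $\|\bar x-x\|\leqslant\sigma$.

The trial was not favorable, so $\eta(\bar x,b\sigma)>\mu_j^8$. Lemma 2.2 and (3.2) imply $\operatorname{dist}(\ln(b\sigma),S)\leqslant18dp_j$. By (3.5), $0\leqslant\ln(b\sigma)-\ln r\leqslant p_j$. Thus every failure satisfies

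$$\operatorname{dist}(\ln r,S)\leqslant19dp_j. \tag{3.7}$$

*Number of safeguard calls.* Each call follows a failure at level 0. The values of $\ln r$ at different calls are at least $p_0$ apart. Since $|S|\leqslant D$, (3.7) allows at most $D(38d+1)$ calls.

*Number of moves.* Consider a move at level $j$, starting from the value $\ln r$. If there was an earlier failure, the most recent one had level at most $j+1$. Since that failure, or since the start if there was none, $\ln r$ has fallen by at most $p_0+\sum_{i<j}p_i=p_j$. By (3.7),

$$\operatorname{dist}\big(\ln r,\ S\cup\{\ln r_0\}\big)\leqslant39dp_j.$$

The starting values of moves at level $j$ are at least $p_j$ apart. Hence there are at most $(D+1)(78d+1)$ such moves.

Finally, a move at level $j$ is preceded by successes at all lower levels. This forces $(2^j-1)p_0<\ln(1/\varepsilon)$, so $j\leqslant\log_2(1+\ln(1/\varepsilon))$. Summing over the levels and doubling gives the bound on trials. ∎

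We now construct the safeguard for (0.1). Suppose that a program computes $F$. Append the $n$ gates $\min\{x_i,f_i\}$, which increases $D$ by $2n$. All parameters below refer to the extended program. In particular, $F$ and $G(x)=\min\{x,F(x)\}$ are both $L$-Lipschitz.

**Lemma 3.2** Suppose that $F$ is monotone on $\Re^n_+$ and that (3.1) holds. Then a point satisfying (3.4) can be found with $O(n^2\ell)$ evaluations of $F$ and $O(n^4\ell)$ arithmetic operations.

**Proof** Choose $x^*\in X$ with $\|x^*-x\|\leqslant\beta r$. Then

$$B_*:=B\big(x^*,\mu_0r/(6L)\big)\subset B_0:=B(x,2\beta r).$$

Run the central-cut ellipsoid method from $B_0$. Each cut costs $O(n^2)$ operations and multiplies the volume by at most $e^{-1/(2n+2)}$ [17].

Let $c$ be the current center. If $c\notin B_0$, the cut with normal $c-x$ retains $B_*$. If $c\in B_0$ and $\|G(c)\|\leqslant\mu_0r$, return $c$. In the remaining case, put

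$$e=\min\{c,F(c)/(2L)\},\qquad\bar c=c-e,\qquad v=2Le-F(c)+F(\bar c).$$

A componentwise comparison gives $\|e\|\geqslant\|G(c)\|/(2L)>\mu_0r/(2L)$. Also $L\|e\|\leqslant\|v\|\leqslant3L\|e\|$.

The point $\bar c$ is the projection of $c-F(c)/(2L)$ onto $\Re^n_+$. Hence $(2Le-F(c))^{\mathrm T}(\bar c-x^*)\geqslant0$. Monotonicity gives $F(\bar c)^{\mathrm T}(\bar c-x^*)\geqslant F(x^*)^{\mathrm T}(\bar c-x^*)\geqslant0$. Adding the two inequalities yields $v^{\mathrm T}(\bar c-x^*)\geqslant0$, and so

$$v^{\mathrm T}(c-x^*)\geqslant v^{\mathrm T}e\geqslant L\|e\|^2\geqslant\tfrac13\|v\|\|e\|>\|v\|\frac{\mu_0r}{6L}.$$

The half-space $\{u: v^{\mathrm T}(u-c)\leqslant0\}$ therefore contains $B_*$, and we cut with it.

Every ellipsoid contains $B_*$. By comparison of volumes, the method returns after at most $2n(n+1)\ln(12L\beta/\mu_0)=O(n^2\ell)$ cuts. ∎

**Theorem 3.2** Suppose that $F$ is computed by a program, that $F$ is monotone on $\Re^n_+$, and that $G(x)=\min\{x,F(x)\}$ satisfies (3.1). Then Algorithm 3.1, with the safeguard of Lemma 3.2, finds $x$ with $\|G(x)\|\leqslant\varepsilon\|G(x_0)\|$. With probability at least $1-\delta$, it uses

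- $O(nDd\,\ln\ln(1/\varepsilon))$ Jacobians,
- $O(n^2Dd\,\ell)$ values of $F$, and
- $O(n^4Dd\,\ell)$ further arithmetic operations,

where $\ell$ is given by (3.3).

**Proof** A trial uses $O(n)$ values and Jacobians and $O(n^4)$ arithmetic operations. Combine this with Theorem 3.1, Lemma 3.2 and $\ln\ln(1/\varepsilon)\leqslant\ell$. ∎

**Remark 3.1** If $F$ is strongly monotone on $\Re^n$ with modulus $\alpha$, then (3.1) holds everywhere with $\beta=(1+L)/\alpha$ [3]. Theorem 3.2 then applies from every starting point, and the cost depends only logarithmically on $1/\alpha$.

**Remark 3.2** After $i$ moves of Algorithm 3.1, we have $\sigma\leqslant2^{-i}b\beta r_0$. All iterates and samples therefore lie in $B(x_0,b^2\beta r_0)$. Theorem 3.1 needs (3.1), and the inverse bound in the regular case, only on this ball. Thus, for data computed by a program, it applies with $N=1$ near any solution satisfying the hypotheses of [1].

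## 4 Lower bounds

The next theorem shows that the unperturbed iteration (1.1) has no comparable bound.

**Theorem 4.1** Let $1\leqslant q<n$ and $K=\binom nq$. There is a problem (0.1), with unique solution $x^*$, that has the following properties.

(a) $F$ is $\frac12$-strongly monotone and $\frac32$-Lipschitz. Each $f_i$ is a gate of degree at most $16q+5$.

(b) For every $x$, every $\xi\in V(x)$ satisfies $\|\xi-I\|\leqslant\frac12$.

(c) For a suitable $x_1$, the iterates of (1.1) satisfy $\|x_k-x^*\|=\|G(x_k)\|=10^{-k}$ for $1\leqslant k\leqslant K$.

**Proof** List the $q$-element subsets of $\{1,\dots,n\}$ as $C_1,\dots,C_K$. Let $h^k$ be the indicator vector of $C_k$, scaled to have norm $10^{-k}$. For $k<K$, put

$$A_k=\frac{h^{k+1}(h^k-h^{k+1})^{\mathrm T}}{\|h^k-h^{k+1}\|^2},\qquad\pi_k(h)=\prod_{i\in C_k}\frac{h_i}{h^k_i},\qquad Q(h)=\sum_{k<K}\pi_k(h)^2A_k(h-h^k).$$

The Frobenius norm of $A_k$ is at most $1/9$. Moreover, $\pi_k(h^l)$ equals 1 for $l=k$ and 0 otherwise. Hence $Q$ vanishes at 0 and at every $h^k$, and $JQ(h^k)=A_k$ for $k<K$. The degree of $Q$ is at most $2q+1$.

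Let $\chi$ be the polynomial

$$\tilde\chi(h)=2-32\|JQ(h)\|_F^2-\|h\|^2$$

clipped to $[0,1]$. It has compact support, so it is Lipschitz with some constant $\gamma\geqslant1$. It equals 1 near each $h^k$ with $k<K$, and $\|JQ\|_F\leqslant1/4$ on its support.

Put $\tau=1/(4\sqrt n\,\gamma)$. Let $\hat Q_i$ be $Q_i$ clipped to $[-\tau,\tau]$. With $x^*=(1,\dots,1)^{\mathrm T}$, define

$$F(x^*+h)=h+\chi(h)\hat Q(h).$$

Then $F(x^*)=0$. Since $x_i-f_i(x)\geqslant1-\tau>0$, we have $G=F$ everywhere.

Every element of $\partial_B(\chi\hat Q_i)(h)$ has norm at most $\chi(h)\|\nabla Q_i(h)\|+\tau\gamma$. Thus every $\xi\in V(x)$ satisfies $\|\xi-I\|_F\leqslant\frac14+\sqrt n\,\tau\gamma=\frac12$. This proves (b), as well as the monotonicity and Lipschitz bounds in (a).

Each $f_i$ is a selection of the seven polynomials

$$h_i,\qquad h_i\pm\tau,\qquad h_i+Q_i,\qquad h_i\pm\tau\tilde\chi,\qquad h_i+\tilde\chi Q_i.$$

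Their degrees sum to at most $3+(2q+1)+8q+(6q+1)=16q+5$. This proves the rest of (a).

For $k<K$, the map $F$ is polynomial near $x^*+h^k$. At that point its value is $h^k$ and its Jacobian is $I+A_k$. Since $(I+A_k)(h^k-h^{k+1})=h^k$, the Newton step leads to $x^*+h^{k+1}$. Taking $x_1=x^*+h^1$ proves (c). ∎

Take $n\geqslant3$, $q=\lfloor n/2\rfloor$ and $\varepsilon=10^{1-K}$. Iteration (1.1) then needs $K-1\geqslant2^n/(n+1)-1$ steps to reduce the residual by the factor $\varepsilon$. Here $D=O(n^2)$, $\beta=2$ and $\ln\ln(1/\varepsilon)=O(n)$, so the cost in Theorem 3.2 is polynomial in $n$. Each unperturbed step is taken at a smooth point and reduces the residual tenfold. Hence the slow progress persists under any other choice of generalized Jacobian, and under any globalization that accepts steps halving the residual.

A version of the standard bisection argument shows that dependence on $D$ is unavoidable.

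**Theorem 4.2** Let $K\geqslant1$. Consider piecewise affine functions $F:\Re\to\Re$ with slopes in $[\frac12,\frac32]$, degree at most $4K$, and a zero in $[0,2]$. Suppose that a randomized algorithm makes at most $k$ queries, each returning the germ of $F$ at a point. If for every such $F$ it locates the solution of (0.1) within $8^{-K}/2$ with probability at least $1/2$, then $k\geqslant K/4-1$.

**Proof** Draw independent uniform signs $s_1,\dots,s_K$. Put

$$c_j=1+\sum_{l\leqslant j}s_l8^{-l},\qquad I_j=[c_j-8^{-j}/2,\ c_j+8^{-j}/2].$$

Let $\chi_0=1$. For $j\geqslant1$, let $\chi_j(x)$ be $2-4\cdot8^j|x-c_j|$ clipped to $[0,1]$. Then $\chi_j$ vanishes outside $I_j$ and equals 1 on $I_{j+1}$. Consequently

$$F(x)=x-1-\sum_{j=1}^Ks_j8^{-j}\chi_{j-1}(x)$$

has slopes in $[\frac12,\frac32]$, at most $4K$ affine pieces, and the zero $c_K$.

If $x\notin I_j$, the germ of $F$ at $x$ depends only on $s_1,\dots,s_j$. To answer a query at $x$, reveal further signs in order until $x$ lies outside a known interval or all signs are known. Given the earlier signs, the two possible intervals $I_j$ are disjoint. So a query reveals at most two new signs in expectation.

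Treat the output as one more query. A correct output lies in $I_K$, so all $K$ signs are then revealed. Therefore $K/2\leqslant2(k+1)$. ∎

## 5 Conclusions

A composition of Lipschitz semialgebraic functions has few exceptional scales around any point. Away from these scales, a linearization at a random nearby point is very accurate with high probability. For monotone complementarity problems with such data and an error bound, this gives a total cost that is polynomial in the size of the program, logarithmic in the error bound constant, and doubly logarithmic in the accuracy. The unperturbed method can be exponentially slower.

The bounds concern real arithmetic rather than bit complexity, and we do not claim that their exponents are optimal. It remains open whether some deterministic method achieves a comparable bound, and whether the error bound can be dropped.

## References

[1] Y. Gao, A Newton method for a nonsmooth nonlinear complementarity problem, Operations Research Transactions, 2011, 15.

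[2] L. Qi, Convergence analysis of some algorithms for solving nonsmooth equations, Mathematics of Operations Research, 1993, 18, 227-244.

[3] F. Facchinei and J. S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, 2003.

[4] J. Bolte, A. Daniilidis and A. Lewis, Tame functions are semismooth, Mathematical Programming, 2009, 117, 5-19.

[5] V. Charisopoulos and D. Davis, A superlinearly convergent subgradient method for sharp semismooth problems, arXiv:2201.04611, 2022.

[6] A. Alphonse, P. Dvurechensky and C. Sirotenko, Skip the Hessian, keep the rates: globalized semismooth Newton with lazy Hessian updates, arXiv:2602.08069, 2026.

[7] T. Roubal, On semilocal convergence of a semismooth* Newton method, arXiv:2611.32177, 2026.

[8] H.-J. Lüthi, On the solution of variational inequalities by the ellipsoid method, Mathematics of Operations Research, 1985, 10, 515-522.

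[9] J. Renegar, On the computational complexity of approximating solutions for real algebraic formulae, SIAM J. Computing, 1992, 21, 1008-1025.

[10] S. A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, Mathematical Programming, 1996, 74, 79-120.

[11] J. Cheeger and A. Naber, Lower bounds on Ricci curvature and quantitative behavior of singular sets, Inventiones Mathematicae, 2013, 191, 321-339.

[12] J. V. Burke, A. S. Lewis and M. L. Overton, A robust gradient sampling algorithm for nonsmooth, nonconvex optimization, SIAM J. Optimization, 2005, 15, 751-779.

[13] V. Dani, T. P. Hayes and S. M. Kakade, Stochastic linear optimization under bandit feedback, Proceedings of COLT, 2008.

[14] M. V. Solodov and P. Tseng, Modified projection-type methods for monotone variational inequalities, SIAM J. Control and Optimization, 1996, 34, 1814-1830.

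[15] I. Anagnostides, G. Farina, T. Sandholm and B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432, 2025.

[16] J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

[17] M. Grötschel, L. Lovász and A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.
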